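\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[square,sort&compress,comma,numbers]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bw}{\bar{\mathbf{w}}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bt}{\boldsymbol{\tau}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\cC}{\mathcal{C}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
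\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\title{Rounds versus Local Newton Steps:\\ A Tight $\kappa^{3/4}$ Trade-off for Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To find out how much communication is saved by local second-order steps, we determine the worst-case complexity of LocalNewton, run with Armijo backtracking, on logistic regression with features in the unit ball and $\ell_2$ regularization $1/\kappa$.
The data are partitioned at random, and each worker holds a sufficiently large polynomial in $\kappa$ number of samples.
We show that $R$ rounds of $L$ local steps reach an explicit error floor once $RL=\tilde O(\kappa^{3/4})$, and that $RL=\tilde\Omega(\kappa^{3/4})$ is necessary on some datasets of dimension at most $\kappa^{3/4}$.
The lower bound holds from the zero initialization, already for inverse-polylogarithmic accuracy, and for every synchronization schedule.
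It also applies to GIANT, which therefore needs $\tilde\Omega(\kappa^{3/4})$ rounds, while suitably tuned Adaptive LocalNewton reaches accuracy $\epsilon$ in $O(\kappa^{3/8}+\log(1/\epsilon))$ rounds.
With one worker no large sample size is needed, and we obtain the worst-case complexity $\tilde\Theta(\kappa^{3/4})$ of the textbook backtracking Newton method for this problem.
In the worst case, that method takes polynomially more iterations than accelerated gradient descent.
\end{abstract}

\section{Introduction}

When every message between a master and its workers incurs a large latency, training time is governed by the number of communication rounds. This is the case in federated and serverless systems, and it is the main argument for distributed Newton methods. Their iterations are expensive, but one hopes to need few of them. LocalNewton, proposed by Gupta et al.~\cite{localnewton}, takes this argument further. Each worker performs $L$ Newton steps on its own data before the models are averaged. An adaptive variant gradually lowers $L$ and finally hands over to GIANT \cite{giant}, which synchronizes at every step.

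In the experiments of \cite{localnewton} on regularized logistic regression, local steps save many rounds. The accompanying theory does not account for this saving. It caps the step-size at about the inverse square of the condition number, whereas the experiments backtrack from a unit step. For $L=1$ its iteration bound is cubic in the condition number, and for $L>1$ it gives only a descent inequality. A rate for general $L$, and any guarantee for the adaptive variant, are left open there.

Behind these questions lies a more basic one. To say how many rounds the local steps replace, one must know how many iterations Newton's method with backtracking needs on logistic regression in the first place. To our knowledge this was not known even on a single machine.

{\bf Our contributions.}
We answer these questions for logistic regression with features in the unit ball and regularization $\gamma=1/\kappa$. Step-sizes are found by halving, with a fixed Armijo parameter in $(0,1/2)$. Each of $K$ workers receives $s$ samples at random. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides logarithmic factors.

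1. \emph{Linear speedup in $L$}: If $s=\tilde\Omega(\kappa^3)$, then $R$ rounds of LocalNewton reach an error floor of $\tilde O(\sqrt{\kappa/s})$ once $RL=\tilde O(\kappa^{3/4})$ (Theorem~\ref{thm:upper}).

2. \emph{A matching lower bound}: For $s=\tilde\Omega(\kappa^4)$ there are datasets, of dimension at most $\kappa^{3/4}$, on which LocalNewton started at zero has error at least $1/\mathrm{polylog}(\kappa)$ until $RL=\tilde\Omega(\kappa^{3/4})$. The same number of iterations is needed by GIANT, and by any interleaving of the two methods (Theorem~\ref{thm:lower}). This is the main result of the paper.

3. \emph{A separation from GIANT}: If $s=\tilde\Omega(\kappa^3)$, Adaptive LocalNewton with a suitable threshold and initial value $L_0$ reaches accuracy $\epsilon$ in $O(\kappa^{3/4}/L_0+L_0+\log(1/\epsilon))$ rounds (Theorem~\ref{thm:adaptive}). For $L_0\approx\kappa^{3/8}$ this is about the square root of what GIANT needs on the datasets above.

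4. \emph{The complexity of Newton's method}: With one worker, both bounds hold without a large sample size, including for the usual choice $\gamma=1/n$. Backtracking Newton thus has worst-case complexity $\tilde\Theta(\kappa^{3/4})$ (Corollary~\ref{cor:newton}), compared with $\tilde O(\sqrt\kappa)$ for accelerated gradient descent \cite{nesterov}.

{\bf Related Work.}
DANE \cite{dane}, DiSCO \cite{disco} and GIANT \cite{giant} combine a global gradient with local curvature. Bullins et al.~\cite{fedsn} analyze a distributed stochastic Newton method for a class of losses containing the logistic loss. Lower bounds for broad classes of distributed algorithms appear in \cite{arjevani,woodworth}, and Ouyang and Squires \cite{ouyang} give hard logistic datasets for first-order methods. Those classes contain accelerated gradient descent, so with exact gradients they cannot yield a round bound above $\tilde O(\sqrt\kappa)$. Our lower bound is specific to Newton directions with backtracking, and exceeds this level.

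On one machine, the classical analysis of backtracking Newton is given in \cite{boyd}. The best earlier bound that we know for its damped phase on our problem is $O(\kappa)$. It follows from self-concordance of the rescaled objective \cite{disco,sun}. Several \emph{modified} Newton methods do better by using the stability of the logistic Hessian \cite{bach}. Trust regions \cite{karimireddy}, path following \cite{marteau} and gradient regularization \cite{doikov} need $\tilde O(\sqrt\kappa)$ iterations, and accelerated schemes need $\tilde O(\kappa^{1/3})$ \cite{carmon,doikov}. Our upper bound borrows from the trust-region analysis the device of moving a unit distance toward the minimizer.

On the negative side, Jarre and Toint \cite{jarre} show that Newton's method with line search can fail on strictly convex functions. Karimireddy et al.~\cite{karimireddy} give an example in which one line-search step makes little progress. Neither gives an iteration lower bound for regularized logistic regression. Like the nonconvex examples of Cartis et al.~\cite{cartis}, our construction prescribes the iterates and then fits an objective to them. It also uses the binary-tree representation of partial sums, familiar from private counting \cite{dwork,chan}.

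\section{Problem Formulation}

{\bf Notation.} Bold lowercase and uppercase letters denote vectors and matrices, and $\|\cdot\|$ is the Euclidean or spectral norm. Superscripts index workers and subscripts index iterations. Logarithms are natural.

{\bf Problem Setup.} We are given $\x_j\in\R^d$ with $\|\x_j\|\le1$ and labels $y_j\in\{\pm1\}$, and we minimize
\begin{equation}\label{eq:problem}
f(\w)=\frac1n\sum_{j=1}^n\ell(y_j\x_j^T\w)+\frac\gamma2\|\w\|^2,\qquad \ell(m)=\log(1+e^{-m}),
\end{equation}
where $0<\gamma\le1$. We write $\g$ and $\bH$ for the gradient and Hessian, $\w^*$ for the minimizer, and $f^*=f(\w^*)$. We put $\kappa=1/\gamma$, so the condition number of $f$ is at most $1+\kappa/4$. (In \cite{localnewton}, $\kappa$ denotes the strong convexity constant instead.) Note that $f(\zero)=\log2$.

{\bf Data distribution at each worker.} The $n=Ks$ samples are split once, uniformly at random, into $K$ sets of size $s$. Restricting the average in \eqref{eq:problem} to the $k$-th set defines $f^k$, with gradient $\g^k$ and Hessian $\bH^k$. All probabilities refer to this partition, and $\delta\in(0,1)$ is a failure probability.

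\section{Algorithms}

Fix $\beta\in(0,1/2)$. Constants throughout may depend on $\beta$. Given a function $\phi$, a point $\w$ and a direction $\p$, \emph{backtracking} returns the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ with
\begin{equation}\label{eq:armijo}
\phi(\w-\alpha\p)\le\phi(\w)-\alpha\beta\,\p^T\nabla\phi(\w).
\end{equation}

\subsection{LocalNewton}
All workers start from a common point $\bw_0$. In iteration $t$, worker $k$ computes
\[
\p_t^k=\bH^k(\w_t^k)^{-1}\g^k(\w_t^k),\qquad \w_{t+1}^k=\w_t^k-\alpha_t^k\p_t^k,
\]
where $\alpha_t^k$ comes from backtracking on $f^k$. After every $L$ iterations, one communication round replaces each local model by $\bw_t=\frac1K\sum_k\w_t^k$. For $K=1$ this is the textbook Newton method.

\subsection{Adaptive LocalNewton}
An iteration of GIANT moves a common model $\w$ along $\p=\frac1K\sum_k\bH^k(\w)^{-1}\g(\w)$, with backtracking on $f$. As in \cite{localnewton}, we charge a constant number of rounds for it.

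Adaptive LocalNewton has an initial value $L=L_0$ and a threshold $\theta>0$. Whenever a round of LocalNewton decreases $f$ by less than $\theta$, it lowers $L$ by one. If $L$ is already $1$, it switches permanently to GIANT.

\section{Convergence Guarantees}

We begin with the progress made by one Newton step. The exponent $1/4$ below is the source of the exponent $3/4$ in the theorems.

\begin{lemma}\label{lem:step}
Let $\Delta(\w)=(f(\w)-f^*)/\gamma$, and let $\w^+$ be the result of one backtracking Newton step on $f$ from $\w$. Then
\[
\Delta(\w^+)\le\Delta(\w)-\frac\beta8\min\{\Delta(\w),\Delta(\w)^{1/4}\}.
\]
The same holds for each $f^k$, relative to its own minimum.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:aux}.
\end{proof}

The iterates depend on the partition, so we need the local functions to be close to $f$ uniformly over a region.

\begin{lemma}\label{lem:uniform}
Let $\zeta=(4+\sqrt{2\log(2K/\delta)})/\sqrt s$ and $\eta=2\sqrt\kappa\,\zeta$. With probability at least $1-\delta$, every worker satisfies
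\[
\sup_{\|\w\|\le2\sqrt\kappa}|f^k(\w)-f(\w)|\le\eta\qquad\text{and}\qquad\|\bH^k(\w^*)-\bH(\w^*)\|\le\zeta .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:conc}.
\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
Suppose that $f(\bw_0)\le\log2$ and $s\ge C\kappa^3\log(2K/\delta)$, where $C$ is a sufficiently large constant. With probability at least $1-\delta$, the following holds for all $L,R\ge1$ and $\epsilon\in(0,\gamma]$. If
\[
RL\ge\frac{16}\beta\Big(\frac43\kappa^{3/4}+\log\frac\gamma\epsilon\Big),
\]
then LocalNewton satisfies $f(\bw_{RL})-f^*\le\max\{\epsilon,\,128\eta/\beta\}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\begin{remark}
Until the floor is reached, $L$ local steps are worth $L$ rounds, up to a constant factor. The bound on the floor depends on neither $L$ nor $d$.
\end{remark}

We now show that the exponent $3/4$ cannot be lowered.

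\begin{theorem}[Lower bound]\label{thm:lower}
For every sufficiently large integer $\kappa$, there is a list of $\kappa$ labeled points in the unit ball of $\R^d$, with $d\le\kappa^{3/4}$, that has the following property. Let $n=Ks$ be a multiple of $\kappa$, let the dataset consist of $n/\kappa$ copies of the list, and suppose that $K=1$ or $s\ge\kappa^4\log(2K/\delta)$. With probability at least $1-\delta$, LocalNewton started at $\bw_0=\zero$ satisfies
\[
f(\bw_t)-f^*\ge\frac1{\log^{28}\kappa}\qquad\text{for all }t\le\frac{\kappa^{3/4}}{\log^{34}\kappa}.
\]
This holds simultaneously for every choice of synchronization times. It remains true if any of the iterations that start from a common model are replaced by GIANT iterations.
\end{theorem}
\begin{proof}
The full proof is in Appendix~\ref{app:lower}. We outline it here, ignoring logarithmic factors and multiplying the objective by $\kappa$.
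\begin{enumerate}
\itemsep0em
\item One block of coordinates leads the method through $\sqrt\kappa$ phases. In each phase the loss is about $\kappa$ above its minimum, yet the quadratic model predicts a gain of only $\sqrt\kappa$. The cause is a single repeated data point that lies near the decision boundary during that phase only.
\item A second block dictates the outcome of the line search. It forces $\kappa^{1/4}$ steps of size $\kappa^{-1/4}$ in each phase, followed by one step of size $1/2$.
\item Three further repeated points make the first Newton step from the origin land at the start of this path.
\item The steps of size $1/2$ contract errors. The path is therefore surrounded by convex sets, each of which is mapped into the next by any sufficiently accurate Newton step. Sampling errors and model averaging cannot leave these sets.\qedhere
\end{enumerate}
\end{proof}

\begin{remark}
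For $s\ge C\kappa^4\log(2K/\delta)$, fix a target accuracy between $\max\{\kappa^{-O(1)},128\eta/\beta\}$ and $\frac12\log^{-28}\kappa$. The two theorems show that the worst-case number of rounds is $\tilde\Theta(1+\kappa^{3/4}/L)$ for every $L$. GIANT needs $\tilde\Omega(\kappa^{3/4})$ rounds however large $s$ is, so more accurate local Hessians do not help it.
\end{remark}

The next theorem quantifies the value of LocalNewton as an initialization for GIANT.

\begin{theorem}[Adaptive LocalNewton]\label{thm:adaptive}
Under the assumptions of Theorem~\ref{thm:upper}, let $\theta=\beta\gamma/256$. With probability at least $1-\delta$, for all $L_0\ge1$ and $\epsilon\in(0,\gamma]$, Adaptive LocalNewton reaches $f-f^*\le\epsilon$ within
\[
O\Big(\frac{\kappa^{3/4}}{L_0}+L_0+\log\frac\gamma\epsilon\Big)
\]
communication rounds.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

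\begin{remark}
By Theorem~\ref{thm:lower}, the first term is necessary up to logarithms. The second appears only because $L$ is lowered one unit at a time. The same proof shows that one round with $L=\Theta(\kappa^{3/4})$, followed directly by GIANT, uses $O(1+\log(\gamma/\epsilon))$ rounds.
\end{remark}

Finally, we record the case of one worker.

\begin{corollary}[Newton's method]\label{cor:newton}
For every dataset, every start with $f(\w_0)\le\log2$ and every $\epsilon\in(0,\gamma]$, backtracking Newton reaches $f-f^*\le\epsilon$ within $\lceil\frac8\beta(\frac43\kappa^{3/4}+\log\frac\gamma\epsilon)\rceil$ iterations. Conversely, for every large $n$ and $\gamma=1/n$, there is a dataset of size $n$ on which the method, started at zero, needs more than $n^{3/4}/\log^{34}n$ iterations to reach $f-f^*<\log^{-28}n$.
\end{corollary}
\begin{proof}
The first claim follows from Eq.~\eqref{eq:potential} in Appendix~\ref{app:aux} and $\Delta(\w_0)\le\kappa$. The second is Theorem~\ref{thm:lower} with $K=1$ and $\kappa=n$.
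\end{proof}

\section{Conclusion}

On regularized logistic regression with large local samples, the worst-case cost of LocalNewton is determined by the product of rounds and local steps, and this product is $\tilde\Theta(\kappa^{3/4})$. Backtracking Newton can have a long damped phase, longer than the entire run of an accelerated first-order method or a trust-region method. Local steps help because they carry out this phase with little communication.

Our results have three limitations. First, the distributed statements require $s$ to be polynomially larger than $\kappa$, so they do not cover the choice $\gamma=1/n$ with many workers used in the experiments of \cite{localnewton}. Second, the lower bound is asymptotic and high-dimensional, and its logarithmic factors are large. It says nothing about typical data. Third, it concerns backtracking, and we do not prove it for exact line search \cite{shea}.

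\appendix

\section{Auxiliary Lemmas and their Proofs}\label{app:aux}

Since $|\ell'''|\le\ell''$ and $\|\x_j\|\le1$, we have the standard comparison \cite{bach}
\begin{equation}\label{eq:stable}
e^{-\|\bu\|}\bH(\w)\preceq\bH(\w+\bu)\preceq e^{\|\bu\|}\bH(\w),
\end{equation}
and likewise for each $\bH^k$. We write $\nu^2=\g^T\bH^{-1}\g$, evaluated at the current point $\w\ne\w^*$.

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Write $\Delta=\Delta(\w)$. Strong convexity gives $\|\w^*-\w\|\le\sqrt{2\Delta}$. Put $a=\min\{1,1/\sqrt{2\Delta}\}$ and $\bu=a(\w^*-\w)$, so that $\|\bu\|\le1$. By convexity and \eqref{eq:stable},
\[
-a\gamma\Delta\ge f(\w+\bu)-f(\w)\ge\g^T\bu+\frac1{2e}\bu^T\bH\bu\ge-\frac e2\nu^2 .
\]
Since $\sqrt2/e>1/2$, it follows that
\begin{equation}\label{eq:decrement}
\nu^2/\gamma\ge\tfrac12\min\{\Delta,\sqrt\Delta\}.
\end{equation}
The direction $\p=\bH^{-1}\g$ has $\|\p\|\le\nu/\sqrt\gamma$. For $\alpha\le\frac12\min\{1,\sqrt\gamma/\nu\}$, Eq.~\eqref{eq:stable} gives
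\[
f(\w-\alpha\p)-f(\w)\le-\alpha\nu^2+\tfrac12e^{1/2}\alpha^2\nu^2\le-\tfrac12\alpha\nu^2 .
\]
Hence backtracking returns $\alpha\ge\frac14\min\{1,\sqrt\gamma/\nu\}$, and $\Delta$ falls by at least $\frac\beta4\min\{\nu^2/\gamma,\nu/\sqrt\gamma\}$. Substituting \eqref{eq:decrement} proves the claim. Each $f^k$ is itself of the form \eqref{eq:problem}.
\end{proof}

Define $\Psi(x)=\log x$ for $0\le x\le1$ and $\Psi(x)=\frac43(x^{3/4}-1)$ for $x\ge1$, with $\Psi(0)=-\infty$. This function is increasing and concave, with $\Psi'(x)=1/\min\{x,x^{1/4}\}$. Lemma~\ref{lem:step} therefore implies
\begin{equation}\label{eq:potential}
\Psi(\Delta(\w^+))\le\Psi(\Delta(\w))-\beta/8 .
\end{equation}

\begin{lemma}\label{lem:giant}
Suppose that $\|\bH^k(\w^*)-\bH(\w^*)\|\le\gamma/2$ for all $k$, and that $\Delta(\w)\le1/8$. Then one GIANT iteration from $\w$ multiplies $\Delta$ by at most $1-\beta/240$.
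\end{lemma}
\begin{proof}
We have $\|\w-\w^*\|\le1/2$. Applying \eqref{eq:stable} to both $\bH$ and $\bH^k$ gives $\frac16\bH\preceq\bH^k\preceq6\bH$ at $\w$. So the average of the matrices $(\bH^k)^{-1}$ lies between $\frac16\bH^{-1}$ and $6\bH^{-1}$. For the GIANT direction $\p$ and $S=\g^T\p$, this and \eqref{eq:decrement} give
\[
S\ge\nu^2/6\ge\gamma\Delta/12,\qquad \gamma\|\p\|^2\le\p^T\bH\p\le6S .
\]
If $\alpha\le\frac1{10}\min\{1,\sqrt{\gamma/S}\}$, then $\alpha\|\p\|\le1/2$ and
\[
f(\w-\alpha\p)-f(\w)\le-\alpha S+3e^{1/2}\alpha^2S\le-\alpha S/2 .
\]
Backtracking thus decreases $f$ by at least $\frac\beta{20}\min\{S,\sqrt{\gamma S}\}\ge\beta\gamma\Delta/240$.
\end{proof}

\section{Proofs of Theorems \ref{thm:upper} and \ref{thm:adaptive}}\label{app:upper}

We work on the event of Lemma~\ref{lem:uniform}. Put $Y_*=128\eta/(\beta\gamma)$. For large enough $C$ we have $Y_*<\beta/256$ and $\zeta\le\gamma/2$. Let $Y_r$ be the value of $\Delta+2\eta/\gamma$ at the averaged model after $r$ rounds, so that $Y_0\le\kappa$. We claim that a round with $L\ge1$ local steps satisfies
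\begin{equation}\label{eq:round}
\Psi(Y_{r+1})\le\max\{\Psi(Y_*),\ \Psi(Y_r)-\beta L/16\}.
\end{equation}

\paragraph{Proof of the claim \eqref{eq:round}.}
By induction $Y_r\le\max\{Y_*,Y_0\}$, so $f\le1$ at the start of the round. The model then has norm at most $\sqrt{2\kappa}$, and hence $f^k\le2$ there. Local steps decrease $f^k$, so all local iterates and local minimizers lie in the ball of radius $2\sqrt\kappa$. On this ball, $f-f^*$ and $f^k-\min f^k$ differ by at most $2\eta$.

Each worker thus starts with normalized local gap at most $Y_r$. By \eqref{eq:potential}, it ends with a normalized gap $\Delta^k$ satisfying $\Psi(\Delta^k)\le\Psi(Y_r)-\beta L/8$. Convexity of $f$ gives $Y_{r+1}\le\max_k\Delta^k+4\eta/\gamma$.

Suppose that $Y_{r+1}>Y_*$. Then $Y_{r+1}-4\eta/\gamma\ge Y_*/2$, and $\Psi'\le2/Y_*$ on $[Y_*/2,\infty)$. Therefore
\[
\Psi(Y_{r+1})\le\Psi(Y_{r+1}-4\eta/\gamma)+\frac{8\eta}{\gamma Y_*}\le\Psi(Y_r)-\frac{\beta L}8+\frac\beta{16},
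\]
which proves \eqref{eq:round}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Iterate \eqref{eq:round}, starting from $\Psi(Y_0)\le\frac43\kappa^{3/4}$. The assumption on $RL$ gives $Y_R\le\max\{Y_*,\epsilon/\gamma\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
Suppose that $Y_r\ge1/8$. Either $Y_{r+1}\le1/16$, or \eqref{eq:round} and the bound $\Psi'\le16$ on $[1/16,\infty)$ give $Y_r-Y_{r+1}\ge\beta/256$. In both cases $f$ falls by at least $\theta$. So $L$ stays equal to $L_0$ until $Y_r<1/8$. By \eqref{eq:round}, this takes $O(1+\kappa^{3/4}/L_0)$ rounds, and $Y_r$ remains below $1/8$ afterwards.

After $O(1)$ further rounds of LocalNewton we have $\gamma Y_r<\theta$. From then on no round can decrease $f$ by $\theta$, so the switch occurs within $L_0$ more rounds. Whenever it occurs, $\Delta\le1/8$, and Lemma~\ref{lem:giant} completes the proof.
\end{proof}

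\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We construct a function
\[
F(\w)=\tfrac12\|\w\|^2+\sum p\,\ell(\x^T\w),
\]
where the sum runs over finitely many \emph{terms}. Each term has a positive integer \emph{weight} $p$, a feature vector $\x$ and a \emph{margin} $m(\w)=\x^T\w$. Section~\ref{sec:transfer} rescales $F$ to the form \eqref{eq:problem}.

Let $q$ be a large integer. Asymptotic notation refers to $q\to\infty$ and is uniform in all indices. Set
\[
A=2^q,\qquad h=100q,\qquad J=A^2,\qquad M=\lfloor A/h^6\rfloor,\qquad T=(J-1)(M+1),\qquad \rho=h^{-5}.
\]
We call a quantity \emph{negligible} if its norm is $O(A^{-50})$.

\subsection{The construction}

\paragraph{The path.}
Divide the times $1,\dots,T$ into $J-1$ consecutive \emph{phases} of length $M+1$. Let $j(t)$ be the phase of $t$, with $j(T+1)=J$. The first $M$ steps of a phase are \emph{short}, with $\alpha_t=1/A$. The last is \emph{long}, with $\alpha_t=1/2$. We also put $\alpha_0=1$.

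Write $\w=(\iota,\bv,\bz)\in\R\times\R^{2J-1}\times\R^{T+1}$. Let $\be_0$ be the unit vector of the coordinate $\iota$, and let $\be_1,\dots,\be_{T+1}$ be the standard basis for $\bz$. The coordinates of $\bv$ are indexed by the dyadic subintervals of $\{1,\dots,J\}$.

Let $\bu_j$ be the indicator vector of the intervals that contain $j$, and let $\bv_j=\bu_1+\dots+\bu_{j-1}$. Let $\bc_j$ be the indicator vector of the maximal dyadic intervals in $\{j,\dots,J\}$. There is at most one of each length. Then
\begin{equation}\label{eq:tree}
\|\bu_j\|,\|\bc_j\|\le\sqrt h,\qquad \bc_j^T\bv_i=\max\{i-j,0\},\qquad 0\le\bu_j^T\bv_i\le2J .
\end{equation}
For $j=j(t)$, define the \emph{anchor} $\ba_t$ and, if $t\le T$, the \emph{target} $\bt_t$ by
\[
\ba_t=(1,\ \bv_j,\ h\be_t),\qquad \bt_t=\Big(1,\ \bv_j+2\bu_j,\ h\be_t+\frac h{\alpha_t}(\be_{t+1}-\be_t)\Big).
\]
We will arrange that a full Newton step from near $\ba_t$ ends near $\bt_t$. Note that
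\begin{equation}\label{eq:path}
(1-\alpha_t)\ba_t+\alpha_t\bt_t-\ba_{t+1}=
\begin{cases}(0,\,2\bu_j/A,\,\zero)&\text{for a short step,}\\ \zero&\text{for a long step.}\end{cases}
\end{equation}

\paragraph{Four families of terms.}
We specify each margin as an affine function of $(\bv,\bz)$. It becomes a linear function of $\w$ when its constant is multiplied by $\iota$. The symbol $\nabla m$ denotes the $(\bv,\bz)$-part of its feature vector.

Let $W=Jh$ and $W_1=J^2h^2$, and let $W_j=W$ for $j\ge2$. Let $V_j=W_1$ for $j\le h$ and $V_j=W$ for $j>h$. Define
\[
m_1=h\,\bc_1^T\bv,\qquad m_j=h\,(\bc_j^T\bv+1-v_{\{j-1\}})\quad(2\le j\le J),
\]
\[
G_j=W_j\,\frac{h-1}2\,m_j+(\bv_j+2\bu_j)^T\bv\quad(1\le j\le J).
\]
The terms are listed below.
\begin{center}
\begin{tabular}{llll}
\toprule
Name & Range & Margin & Weight\\
\midrule
curvature term & $1\le j\le J$ & $m_j$ & $W_j$\\
switch & $1\le j<J$ & $\sigma_j=(G_j-G_{j+1})/W_j-3h^2/8$ & $W_j$\\
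 & $j=J$ & $\sigma_J=G_J/W_1-h^2$ & $W_1$\\
pulse & $1\le t\le T$ & $h\,(z_{t+1}-(1-\alpha_t)z_t)+h^2/4$ & $1/\alpha_t$\\
barrier & $1\le t\le T$ & $3h^2/2-hz_{t+1}$ & $\alpha_thV_{j(t)}$\\
\bottomrule
\end{tabular}
\end{center}
All weights are integers. The barriers of phase $j$ have total weight at most $hV_j$, so the four families have total weight $O(J^2h^4)$. All constants in the margins are $O(h^2)$. The feature vectors have norm $O(h^{5/2})$, and those of the curvature terms have norm $O(h^{3/2})$.

By \eqref{eq:tree}, $m_j(\bv_i)$ equals $h$ for $i<j$ and $h(i-j)$ for $i\ge j$. Also, $(\bv_j+2\bu_j)-(\bv_{j+1}+2\bu_{j+1})=\bu_j-2\bu_{j+1}$. Hence, for $2\le j<J$,
\begin{equation}\label{eq:switch}
\sigma_j(\bv_i)=O(h)+\begin{cases}-3h^2/8,&i<j,\\-7h^2/8,&i=j,\\ h^2/8,&i>j,\end{cases}
\end{equation}
while
\begin{equation}\label{eq:switch1}
\sigma_1(\bv_i)=\tfrac12h(h-1)(i-1)-3h^2/8+O(h),\qquad\sigma_J(\bv_i)=-h^2+o(1).
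\end{equation}
Pulse $t$ has margin at most $-h^2/4$ at $\ba_t$ and at least $h^2/4$ at every other anchor. Barriers have margin at least $h^2/2$ at every anchor.

\paragraph{Three terms that determine the first step.}
Since $\ell'(0)=-1/2$ and $\ell''(0)=1/4$, the full Newton step from the origin ends at $\ba_1$ exactly when
\begin{equation}\label{eq:origin}
\ba_1+\sum p\Big(\frac{m(\ba_1)}4-\frac12\Big)\x=\zero .
\end{equation}
Let $\br$ be the left side, summed over the four families, with its $\iota$-coordinate set to zero. All margins at $\ba_1$ are $O(h^2)$, so $\|\br\|=O(J^2h^9)$. We claim that
\begin{equation}\label{eq:onesided}
\br^T(\ba_t-\ba_1)\le O(J^2h^8)\qquad\text{for all }t .
\end{equation}
Indeed, each term contributes $p\,(m(\ba_1)/4-1/2)(m(\ba_t)-m(\ba_1))$. Put $i=j(t)$.
\begin{itemize}
\itemsep0em
\item The terms $m_2,\dots,m_J$ contribute at most $JWh^2(i-1)/4=J^2h^3(i-1)/4$ in total. This is outweighed by $m_1$, which contributes $-J^2h^3(i-1)/2$.
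\item The contribution of $\sigma_1$ is nonpositive, by \eqref{eq:switch1}.
\item All other margins are $O(h^2)$ at every anchor, so they contribute $O(J^2h^8)$. The summand $\ba_1$ contributes $O(h^2)$.
\end{itemize}
This proves \eqref{eq:onesided}. We add a term of weight $J^2h^6$ whose margin, at points with $\iota=1$, is
\[
h^2-\frac{\br^T(\w-\ba_1)}{J^2h^6\,(h^2/4-1/2)} .
\]
It cancels $\br$ in \eqref{eq:origin}. Its gradient has norm $O(h)$ and its constant is $O(h^2)$. By \eqref{eq:onesided}, its margin is at least $h^2/2$ at every anchor.

The left side of \eqref{eq:origin} is now $\lambda\be_0$ for some $\lambda=O(J^2h^{10})$. Let $P=J^2h^{30}$ and $\omega=h^{-5}$. The last two terms form the \emph{clamp}
\[
c(\iota)=P\,\ell(\omega'\iota)+P\,\ell(-\omega\iota),\qquad\omega'=1-\sqrt{2-(1+\omega)^2-4\lambda/P}=(1+o(1))\,\omega .
\]
This choice gives $c'(0)+c''(0)=\frac P4[(1-\omega')^2+(1+\omega)^2-2]=-\lambda$, so \eqref{eq:origin} holds. Put $Q=c''(0)=\Theta(J^2h^{20})$. Since $\ell''(m)=\frac14+O(m^2)$, for $|\iota|\le2$ we have
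\begin{equation}\label{eq:clamp}
c''(\iota)=Q\,(1+O(h^{-10})),\qquad c'(\iota)=Q\,(\iota-1)+O(J^2h^{10}).
\end{equation}

This completes the definition of $F$. For large $q$, it has at most $A^3$ terms, its total weight is at most $3J^2h^{30}$, and all feature vectors have norm at most $h^3$.

\subsection{The Newton step near an anchor}

If $\|\w-\ba_t\|\le\rho$, every margin at $\w$ is within $h^3\rho=o(1)$ of its value at $\ba_t$. With $j=j(t)$, the estimates above give the following.
\begin{quote}
$(\ast)$ Apart from $m_j$ and the clamp, every margin at $\w$ has absolute value at least $h-1$. Among these, the negative ones are exactly $\sigma_j,\dots,\sigma_J$ and, if $t\le T$, pulse $t$.
\end{quote}
If $|m|\ge h-1$, then $\ell''(m)\le e^{1-h}\le A^{-100}$. Moreover, $\ell'(m)$ is within $A^{-100}$ of $0$ for positive $m$, and of $-1$ for negative $m$. Replacing these derivatives by their limits causes only negligible errors below.

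Call $\bd$ \emph{admissible} at $\w$ if
\[
\|\nabla F(\w)+\nabla^2F(\w)\bd\|\le1/A .
\]
Since $\nabla^2F\succeq\I$, such a vector is within $1/A$ of the exact Newton step $-\nabla^2F(\w)^{-1}\nabla F(\w)$.

\begin{lemma}\label{lem:target}
Let $1\le t\le T$ and $\|\w-\ba_t\|\le\rho$. If $\bd$ is admissible at $\w$, then $\|\w+\bd-\bt_t\|=O(\rho/h)$.
\end{lemma}
\begin{proof}
It suffices to treat the exact Newton step. For this step, $\w+\bd-\bt_t=-\nabla^2F(\w)^{-1}\mathbf b$, where
\[
\mathbf b=\nabla F(\w)+\nabla^2F(\w)(\bt_t-\w)=\bt_t+\sum p\,\big[\ell'(m(\w))+\ell''(m(\w))\,(m(\bt_t)-m(\w))\big]\x .
\]
Let $j=j(t)$, and let $\x_*$ be the feature vector of $m_j$. We have $m_j(\w)=O(h^{3/2}\rho)$ and $m_j(\bt_t)=2h$. Since $\ell'(m)-m\ell''(m)=-\frac12+O(|m|^3)$, the bracket of this term equals
\[
\frac{h-1}2+O(h^4\rho^2)=\frac{h-1}2+O(\rho/h).
\]
By $(\ast)$, the only other terms with non-negligible $(\bv,\bz)$-parts are pulse $t$ and the switches $\sigma_j,\dots,\sigma_J$, each with bracket $-1$. The pulse cancels the $\bz$-part of $\bt_t$. The switches telescope to
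\[
-\nabla G_j=-W_j\frac{h-1}2\nabla m_j-(\bv_j+2\bu_j).
\]
This cancels the $\bv$-part of $\bt_t$ and the leading part of the curvature term. Using \eqref{eq:clamp} for the $\iota$-coordinate, we get, up to a negligible vector,
\[
\mathbf b=\lambda_0\be_0+\lambda_1\x_*,\qquad\lambda_0=O(J^2h^{10}),\qquad\lambda_1=O(W_j\rho/h).
\]

Let $\X$ have rows $\be_0^T$ and $\x_*^T$, and let $\bD=\mathrm{diag}(c''(\iota),\,W_j\ell''(m_j(\w)))$. Then $\nabla^2F(\w)$ differs negligibly from $\I+\X^T\bD\X$. Both matrices dominate $\I$, so their inverses also differ negligibly. As $\|\mathbf b\|\le A^5$, we may use the second matrix.

The $\iota$-coordinate of $\x_*$ is at most $h$ in absolute value, and $\|\nabla m_j\|\ge h$. Since $(a+b)^2+b^2/2\ge a^2/3$ for all real $a,b$, this gives $\X\X^T\succeq\I/3$. Hence $\|\X^T(\X\X^T+\bD^{-1})^{-1}\|\le\sqrt3$. The identity
\[
(\I+\X^T\bD\X)^{-1}\X^T=\X^T(\X\X^T+\bD^{-1})^{-1}\bD^{-1}
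\]
now bounds the error by $O(|\lambda_0|/Q+|\lambda_1|/W_j)=O(\rho/h)$.
\end{proof}

\subsection{Invariant sets and the line search}

Let $\Gamma_j$ be the $\iota$-coordinate of $\sum p\,\x$, summed over the switches $\sigma_j,\dots,\sigma_J$. Let
\[
\Phi_j=Wh^3+(2/3)^jJ^2h^{11}.
\]
If $i\in\{0,\dots,M\}$ short steps precede time $t$ in its phase, put $\rho_t=3\rho/4+3i\sqrt h/A$. For large $q$ we have $\rho_t\le\rho$. Define $\cC_0=\{\zero\}$ and
\[
\cC_t=\big\{\w:\ \|\w-\ba_t\|\le\rho_t,\ \ |c'(\iota)-\Gamma_{j(t)}|\le\Phi_{j(t)}\big\},\qquad1\le t\le T+1 .
\]
These sets are convex because $c'$ is increasing. The second condition prevents the clamp from dominating the line search.

\begin{lemma}\label{lem:invariant}
Let $0\le t\le T$ and $\w\in\cC_t$. Let $\bd$ be admissible at $\w$, and put $S=-\nabla F(\w)^T\bd$. Then $\|\bd\|=O(Ah)$ and $\w+\alpha_t\bd\in\cC_{t+1}$. Moreover:
\begin{enumerate}
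\itemsep0em
\item If $t=0$, then $S\ge Q/2$ and $F(\bd)\le F(\zero)-S/2+1$.
\item If $t\ge1$, then $S\ge(1-o(1))W_{j(t)}h^2$ and
\[
F(\w+\alpha_t\bd)\le F(\w)-\tfrac23\alpha_tS,\qquad F(\w+2\alpha_t\bd)\ge F(\w)+\alpha_tS .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $d_0$ be the $\iota$-coordinate of $\bd$.

\paragraph{The first step.}
By \eqref{eq:origin}, $\|\bd-\ba_1\|\le1/A$. By \eqref{eq:clamp} and $\Gamma_1=O(J^2h^4)$, we have $|c'(d_0)-\Gamma_1|=O(J^2h^{10})\le\Phi_1$. So $\bd\in\cC_1$. Admissibility gives $S=\bd^T\nabla^2F(\zero)\bd+o(1)\ge Q/2$. Since $\ell''$ is largest at zero, $\nabla^2F\preceq\nabla^2F(\zero)$ everywhere, which gives the bound on $F(\bd)$.

From now on let $t\ge1$, $j=j(t)$, $\alpha=\alpha_t$ and $\w^+=\w+\alpha\bd$. Lemma~\ref{lem:target} gives
\begin{equation}\label{eq:size}
\|\bd\|=O(h/\alpha),\qquad m_j(\w+\bd)-m_j(\w)=2h+o(1).
\end{equation}

\paragraph{Distance to the next anchor.}
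The vector $\w^+-\ba_{t+1}$ is the sum of $(1-\alpha)(\w-\ba_t)$, $\alpha(\w+\bd-\bt_t)$ and the vector in \eqref{eq:path}. For a short step its norm is at most $\rho_t+3\sqrt h/A=\rho_{t+1}$. For a long step it is at most $\rho/2+O(\rho/h)\le3\rho/4=\rho_{t+1}$.

\paragraph{The clamp condition.}
Put $\varphi=c'(\iota)-\Gamma_j$, and consider the $\iota$-coordinate of $\nabla F(\w)+\nabla^2F(\w)\bd$. By $(\ast)$ and \eqref{eq:size}, the switches contribute $-\Gamma_j$, the curvature term $O(W_jh^2)$, the pulse $O(Ah^2)$, and the regularizer $O(1)$. Admissibility therefore gives
\begin{equation}\label{eq:force}
c''(\iota)\,d_0=-\varphi+O(W_jh^2)=-\varphi+o(\Phi_j).
\end{equation}
By \eqref{eq:clamp}, it follows that
\[
|c'(\iota+\alpha d_0)-\Gamma_j|\le(1-\alpha+o(\alpha))\,\Phi_j .
\]
This settles short steps. In a long step, $\Gamma_j$ changes by $O(W_jh^2)=o(\Phi_j)$, and $(\frac12+o(1))\Phi_j\le\frac23\Phi_j\le\Phi_{j+1}$. Thus $\w^+\in\cC_{t+1}$ in both cases.

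\paragraph{The slope.}
Let $E=c''(\iota)d_0^2$. By \eqref{eq:force}, $E=O(\Phi_j^2/Q)=O(1+(4/9)^jW_1)=O(V_j)$. Admissibility gives $S=\bd^T\nabla^2F(\w)\bd+O(h)$. By \eqref{eq:size}, the regularizer contributes $\|\bd\|^2=O(Wh)$ to this quadratic form, and the curvature term contributes $(1+o(1))W_jh^2$. Hence
\begin{equation}\label{eq:slope}
S=(1+o(1))\,W_jh^2+E=O(V_jh^2).
\end{equation}
In particular, $\alpha S\ge(1-o(1))Ah^3$.

\paragraph{The step $\alpha$ decreases $F$.}
Let $B(m,m')=\ell(m')-\ell(m)-\ell'(m)(m'-m)$, so that $0\le B(m,m')\le|m'-m|$. Suppose that $|m|,|m'|\ge h-1$. Then, up to $O(A^{-100}(1+|m'-m|))$, $B(m,m')$ equals $0$ if the signs agree and $|m'|$ if they differ. We have
\[
F(\w^+)-F(\w)+\alpha S=\tfrac12\alpha^2\|\bd\|^2+\sum p\,B(m(\w),m(\w^+)).
\]
Property $(\ast)$ holds at both $\w$ and $\w^+$, so only the following contributions are not negligible.
\begin{itemize}
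\itemsep0em
\item The regularizer and the pulses $t$ and $t+1$ contribute $O(Ah^2)=o(\alpha S)$.
\item The clamp contributes $(\frac12+o(1))\alpha^2E\le(\frac14+o(1))\alpha E$.
\item In a short step, $m_j$ contributes $O(\alpha^2W_jh^2)=o(\alpha S)$, since $\ell''\le1/4$.
\item In a long step, $m_j$ and $m_{j+1}$ contribute $O(W_jh)=o(\alpha S)$. The switch $\sigma_j$ changes sign. By \eqref{eq:switch} and \eqref{eq:switch1}, it contributes $W_j(h^2/8+O(h))=(\frac14+o(1))\alpha W_jh^2$.
\end{itemize}
By \eqref{eq:slope}, the total is at most $(\frac14+o(1))\alpha S\le\alpha S/3$.

\paragraph{The step $2\alpha$ increases $F$.}
The coordinate $z_{t+1}$ of $\w+2\alpha\bd=2\w^+-\w$ is at least $2h-3\rho$. So barrier $t$ has margin at most $-h^2/2+o(1)$ there, and margin at least $h$ at $\w$. Use the same decomposition and drop all other contributions, which are nonnegative. By \eqref{eq:slope},
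\[
F(\w+2\alpha\bd)-F(\w)\ge-2\alpha S+\alpha V_jh^3/3\ge\alpha S .\qedhere
\]
\end{proof}

\subsection{Transfer to the distributed algorithms}\label{sec:transfer}

\paragraph{The dataset.}
Given $\kappa$, take the largest $q$ with $3A^4h^{36}\le\kappa$. Then $\kappa=\Theta(A^4h^{36})$ and $h=\Theta(\log\kappa)$. For each term of $F$, list $ph^6$ copies of the point $\x/h^3$ with label $+1$. Pad the list with zero vectors to length $\kappa$. All points lie in the unit ball, and the dimension is $2J+T+1\le\kappa^{3/4}$. With $\gamma=1/\kappa$,
\begin{equation}\label{eq:rescale}
f(h^3\w)=\frac{h^6}\kappa F(\w)+\text{constant}.
\end{equation}
Newton steps, GIANT steps, backtracking and averaging all commute with this rescaling.

\paragraph{The local functions.}
Under the same rescaling, $f^k$ becomes a function $F^k$ with the same feature vectors as $F$, up to an additive constant. The weight $p^k$ of a term is $\kappa/h^6$ times its relative frequency at worker $k$. If $K=1$, then $p^k=p$.

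Otherwise, assign to each sample the standard basis vector indexed by its term, or zero for padding, and apply Lemma~\ref{lem:sampling}. With probability at least $1-\delta$, the frequency vector of every worker is within
\[
\frac{1+\sqrt{2\log(K/\delta)}}{\sqrt s}\le\frac3{\kappa^2}
\]
of the global one in Euclidean norm. There are at most $A^3$ terms, so $\sum|p^k-p|\le3A^{3/2}/\kappa\le\xi/h^{36}$, where $\xi=A^{-5/2}$. Thus, for all $k$ and all $\w$,
\begin{equation}\label{eq:close}
|F^k-F|\le\xi(1+\|\w\|),\qquad\|\nabla F^k-\nabla F\|\le\xi,\qquad\|\nabla^2F^k-\nabla^2F\|\le\xi .
\end{equation}
The rest of the argument is deterministic.

\paragraph{The directions are admissible.}
Let $\w\in\cC_t$ with $t\le T$, and let $\bd^*$ be the exact Newton step of $F$ at $\w$. Let $\bd$ solve $\nabla^2F^k(\w)\bd=-\g'$, where $\g'$ is either $\nabla F^k(\w)$ or $\nabla F(\w)$. By \eqref{eq:close} and $\nabla^2F^k\succeq\I$, we have $\|\bd-\bd^*\|\le\xi(1+\|\bd^*\|)$. Hence $\|\bd\|=O(Ah)$ and
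\[
\|\nabla F(\w)+\nabla^2F(\w)\bd\|\le\xi(1+\|\bd\|)\le1/A .
\]
So every local Newton direction is admissible. The GIANT direction is an average of admissible directions, so it is admissible too.

\paragraph{Backtracking returns $\alpha_t$.}
The points $\w$, $\w+\alpha_t\bd$ and $\w+2\alpha_t\bd$ have norm $O(A^2h)$. By \eqref{eq:close}, replacing $F$ by $F^k$ changes the values at these points, and the slope $S$, by $o(1)$. We can therefore apply Lemma~\ref{lem:invariant} to backtracking on either function.

For $t=0$, the unit step passes the test \eqref{eq:armijo}, because $\beta<1/2$ and $S\to\infty$. For $t\ge1$, the step $\alpha_t$ passes the test, while the step $2\alpha_t$ increases the function. By convexity, so does every longer step. Since $\alpha_t$ is a power of $1/2$, backtracking returns $\alpha_t$.

\paragraph{Completing the proof.}
Every local iteration and every GIANT iteration maps $\cC_t$ into $\cC_{t+1}$, and averaging preserves the convex set $\cC_t$. By induction, all local models and their average lie in $\cC_t$ after $t\le T$ iterations, whatever the schedule.

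Let $\w\in\cC_t$ with $t\le T/2$. Exact backtracking Newton on $F$, started at $\w$, takes at least $(J-1)/2$ further long steps. By Lemma~\ref{lem:invariant}, each of them decreases $F$ by at least $(\frac13-o(1))Wh^2$, and no step increases $F$. Hence $F(\w)-\min F\ge J^2h^3/8$. By \eqref{eq:rescale},
\[
f(\bw_t)-f^*\ge\frac{J^2h^9}{8\kappa}=\Omega(h^{-27})\qquad\text{for all }t\le T/2,\quad\text{where }T=\Theta(A^3/h^6)=\Theta(\kappa^{3/4}/h^{33}).
\]
Since $h=\Theta(\log\kappa)$, this proves Theorem~\ref{thm:lower} for all large $\kappa$.\qed

\section{Concentration Inequalities}\label{app:conc}

\begin{lemma}\label{lem:sampling}
Let $u_1,\dots,u_n$ lie in the unit ball of a normed space. Let $Z$ be the distance between their mean and the mean of $s$ of them drawn without replacement. Let $Z'$ be the same distance for sampling with replacement. Then
\[
\mathbb P\big(Z>\mathbb EZ'+\sqrt{2\log(1/\delta)/s}\big)\le\delta .
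\]
In a Hilbert space, $\mathbb EZ'\le1/\sqrt s$.
\end{lemma}
\begin{proof}
Changing one draw changes $Z'$ by at most $2/s$. The bounded differences inequality \cite{mcdiarmid} gives $\mathbb Ee^{a(Z'-\mathbb EZ')}\le e^{a^2/(2s)}$ for $a>0$. The expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement. This is \cite[Theorem~4]{hoeffding}, and it holds for vector-valued summands \cite{gross}. Thus $\mathbb Ee^{aZ}\le\mathbb Ee^{aZ'}$, and Markov's inequality gives the tail bound. In a Hilbert space, $\mathbb E(Z')^2\le1/s$ by independence.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:uniform}]
Consider the functions $u_j(\w)=(\ell(y_j\x_j^T\w)-\log2)/(2\sqrt\kappa)$ on the ball of radius $2\sqrt\kappa$, with the supremum norm. They have norm at most $1$ because $\ell$ is $1$-Lipschitz. Let $\varepsilon_i$ be independent random signs and $j_i$ independent uniform indices. Symmetrization and the contraction inequality \cite[Theorem~4.12]{ledoux} each cost a factor of $2$, and give
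\[
\mathbb EZ'\le4\,\mathbb E\Big\|\frac1s\sum_{i=1}^s\varepsilon_i\x_{j_i}\Big\|\le\frac4{\sqrt s}.
\]
For the Hessians, use the matrices $\ell''(y_j\x_j^T\w^*)\x_j\x_j^T$ with the Frobenius norm. Apply Lemma~\ref{lem:sampling} to both families and every worker, with failure probability $\delta/(2K)$ each, and take a union bound.
\end{proof}

\end{document}
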